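# Gaussian Approximation of Empirical Risk Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the law of an empirical risk minimizer is predicted by the Gaussian process that has the same mean and covariance as the empirical risk. For every finite or VC class and every distribution, we construct a coupling in which, with probability $1-1/n$, the empirical minimizer also minimizes the Gaussian process up to a slack of $\tilde O(1/n)$. As a consequence, the empirically best halfspace approaches its cube-root limit law at rate $\tilde O(n^{-1/3})$ in every fixed dimension, and this exponent is optimal. The proofs rest on a new inequality for the Gaussian measure of a dilated polyhedron.

## 1 Introduction

Let $Z_1,\dots,Z_n$, $n\ge2$, be independent draws from a distribution $P$, and let $\mathcal F$ be a class of loss functions with values in $[0,1]$. Let $\mathbb G$ be the centered Gaussian process on $\mathcal F$ with covariance $\mathrm{Cov}_P(f,f')$. The risk, the empirical risk and the *Gaussian risk* are
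$$R(f)=\mathbb Ef(Z_1),\qquad \hat R(f)=\frac1n\sum_{i=1}^nf(Z_i),\qquad \tilde R(f)=R(f)+\frac{\mathbb G(f)}{\sqrt n}.$$
For any function $\Phi$, write $\mathcal N_h(\Phi)=\{\Phi\le\inf\Phi+h\}$ for its set of *near-minimizers with slack $h$*.

A learner returns a minimizer $\hat f$ of $\hat R$, breaking ties arbitrarily. We look for a coupling of $(Z_1,\dots,Z_n,\hat f)$ with $\mathbb G$ such that $\hat f\in\mathcal N_h(\tilde R)$ with probability at least $1-\delta$, for $h$ as small as possible. Such a coupling controls the whole law of $\hat f$, since for every $A\subset\mathcal F$ it gives
$$\mathbb P\big(\mathcal N_h(\tilde R)\subset A\big)-\delta\ \le\ \mathbb P(\hat f\in A)\ \le\ \mathbb P\big(\mathcal N_h(\tilde R)\cap A\neq\emptyset\big)+\delta .$$
We consider two versions of the question.

**Distribution-Free:** Only the size or the VC dimension of $\mathcal F$ is restricted. Hypotheses may be arbitrarily correlated, and $R$ may have many minimizers.

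**Cube-Root:** The class consists of the 0–1 losses of halfspaces with parameter $\theta\in\mathbb R^d$, and the risk is locally quadratic. Then $\hat\theta$ is the maximum score estimator of Manski (1975). Kim and Pollard (1990) showed that $n^{1/3}(\hat\theta-\theta^*)$ converges in law to the minimizer $u^*$ of a Gaussian field with quadratic drift. The question is how fast it converges.

Section 2 proves our main tool, an inequality for polyhedra that stays informative when their Gaussian measure is very small. Section 3 uses it to obtain, for a class of size $p$, the slack
$$h=\frac{C\,\log^2p\ \log^2n\ \log(pn/\delta)}{n}.$$
Section 4 extends this to VC classes. There we also show that the empirical and Gaussian minimizers can be coupled to disagree on an expected $\tilde O(n^{-1/2})$ fraction of inputs. Section 5 answers the cube-root question up to logarithms:
$$\sup_{A\text{ convex}}\big|\mathbb P\big(n^{1/3}(\hat\theta-\theta^*)\in A\big)-\mathbb P(u^*\in A)\big|\le C\,n^{-1/3}\log^7n .$$
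In all three results the power of $n$ is optimal. Section 6 lists what remains open.

**Remark:** The distribution-free results cannot be obtained by coupling the two risk processes uniformly. Section 3.2 gives a class of size $n$ for which every coupling has $\mathbb E\|\hat R-\tilde R\|_\infty\ge c/\sqrt n$.

The letters $c,C$ denote positive constants, which are universal except in Section 5, and $\tilde O$ hides powers of $\log n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2(P)$ norm. Infinite classes are assumed to satisfy the usual measurability conditions, as halfspaces do.

### Related Work

The classical way to approximate a minimizer is to couple the whole process. In one dimension the construction of Komlós, Major and Tusnády (1975) loses only logarithms. In higher dimensions the available rates degrade with the dimension (Rio, 1994), and a polynomial loss is unavoidable already for discs in the plane (Beck, 1985).

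The closest precursor of our cube-root theorem is Han and Kato (2022), who obtain the rate $\tilde O(n^{-1/3})$ for one-dimensional isotonic regression. Imaizumi and Otsu (2020) give non-asymptotic Gaussian approximations for general M-estimators. We know of no earlier bound with exponent $1/3$ for halfspaces with $d\ge2$, and no distribution-free coupling with slack $\tilde O(1/n)$ and failure probability $1/n$.

A second line of work approximates probabilities of *rectangles*, and hence the minimum *value* (Chernozhukov, Chetverikov and Kato, 2013). Rates near $n^{-1/2}$ were first proved under covariance conditions (Chernozhukov, Chetverikov and Koike, 2023; Fang et al., 2023). For unrestricted covariance, Gao and Zhang (2026) reached $n^{-1/3}$ up to logarithms. Lopes and Masini (2026) and Chernozhukov et al. (2026) then reached $n^{-1/2}$. See also Aronow and Lopatto (2026) and arXiv:2612.19649.

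The event $\{\hat f\in A\}$ is not a rectangle. It is a union of up to $|A|$ rectangles in the pairwise differences of the empirical risks, and these differences can have vanishing variance. Our Theorem 3 treats such unions directly and needs no lower bound on any variance. For a single rectangle, its logarithmic factors are worse than the best known ones.

Several ingredients of our proofs are standard.

- Soft-max smoothing and interpolation follow Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).
- Nazarov (2003) used the nearest-point map of a polyhedron to bound Gaussian surface area. Its divergence appears as degrees of freedom in Meyer and Woodroofe (2000).
- Probing near-minimizers with an independent copy of the field is a familiar device (Chatterjee, 2014).
- Section 5 uses stationarity under linear tilts, as in Groeneboom (1989), and Cameron–Martin shifts, which Cattaneo et al. (2025) used to prove continuity of the law of the argmax.

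## 2 Gaussian Measure of Polyhedra

In this section $g$ is a standard Gaussian vector in $\mathbb R^N$, $p\ge2$, $M\ge2$ and $L=\log(2p)$. The function $U:\mathbb R^N\to[0,\infty)$ is $M$-Lipschitz and is a maximum of $p$ affine functions. One should think of $e^{-U}$ as a softened indicator of a polyhedron. No bound depends on $N$.

### 2.1 A Dilation Inequality

**Lemma 1.** *If $\ell\ge1$ and $\mathbb Ee^{-U(g)}\ge e^{-\ell}$, then for $\sigma_*=1+1/L$,*
$$\mathbb Ee^{-U(\sigma_*g)}\ge\exp(-CL\ell\log M).$$

**Proof.** The set $K=\{U\le\ell+1\}$ is an intersection of at most $p$ halfspaces, and $\mathbb P(g\in K)\ge e^{-\ell}-e^{-\ell-1}\ge e^{-\ell-1}$. Let $\Pi$ be the Euclidean projection onto $K$, and let $r(z)=z-\Pi z$.

The preimages under $\Pi$ of the relative interiors of the faces of $K$ partition $\mathbb R^N$ into finitely many convex sets. On each of them, $\Pi$ is the projection onto the affine hull of the face. Hence, for almost every $z$, the Jacobian of $r$ is the orthogonal projection $P_z$ onto the span of the normals that are tight at $\Pi z$, and $P_zr(z)=r(z)$. Put
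$$k(z)=\operatorname{rank}P_z,\qquad m(\sigma)=\mathbb Ek(\sigma g),\qquad\eta(\sigma)=\mathbb E|r(\sigma g)|^2 .$$

**Step One:** We bound $m$ and $\eta$ at $\sigma_*$. The map $r$ is Lipschitz and $\nabla|r|^2=2r$, so Gaussian integration by parts gives
$$\mathbb E\langle g,r(\sigma g)\rangle=\sigma m(\sigma),\qquad\eta'(\sigma)=2\sigma m(\sigma).\tag{1}$$
For a linearly independent set $I$ of normals, the projection $P_I$ onto its span satisfies $\mathbb Ee^{|P_Ig|^2/4}=2^{|I|/2}$. Each $P_z$ is such a $P_I$, with $|I|=k(z)$. Therefore
$$\mathbb E\exp\Big(\tfrac14|P_{\sigma g}g|^2-Lk(\sigma g)\Big)\le\sum_Ip^{-|I|}\le e .$$
By Jensen's inequality, $\mathbb E|P_{\sigma g}g|^2\le4(1+Lm)$.

Since $\langle g,r(\sigma g)\rangle=\langle P_{\sigma g}g,r(\sigma g)\rangle$, Cauchy–Schwarz in (1) yields $m^2\le4(1+Lm)\eta$ for $\sigma\ge1$. Considering the cases $m<1$ and $m\ge1$, we get $m\le8L(1+\eta)$. Thus $\eta'\le32L(1+\eta)$ on $[1,2]$. Lemma 9(b) gives $\eta(1)\le4(\ell+1)$, and integrating over $[1,\sigma_*]$ gives
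$$\eta(\sigma_*)\le C\ell,\qquad m(\sigma_*)\le CL\ell.\tag{2}$$

**Step Two:** We move the mass of $y=\sigma_*g$ next to $K$. The map $T(z)=\Pi z+r(z)/M$ is piecewise affine, with Jacobian determinant $M^{-k(z)}$. It is injective because $\Pi$ is monotone. Changing variables,
$$\mathbb Ee^{-U(y)}\ge\mathbb E\exp\Big(-U(Ty)-k(y)\log M+\frac{|y|^2-|Ty|^2}{2\sigma_*^2}\Big).$$
We have $U(Ty)\le\ell+1+|r(y)|$. Also $Ty=y-(1-1/M)r(y)$, and $\mathbb E\langle y,r(y)\rangle\ge0$ by (1). So $\mathbb E(|y|^2-|Ty|^2)\ge-\eta(\sigma_*)$. Jensen's inequality and (2) now give the claim. ∎

### 2.2 Relative Bounds on Derivatives

We will add up contributions from many polyhedra. We therefore need bounds that are nearly proportional to the mass of each one.

**Lemma 2.** *Let $w$ be a $C^2$ log-concave function with bounded first and second derivatives, such that $p^{-3}e^{-U}\le w\le e^{-U}$. Then, with $a=\mathbb Ew(g)$,*
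$$\frac{|\mathbb E\nabla w(g)|^2}{a}+|\mathbb E\Delta w(g)|\le CL^2(\log M)\,a\log\frac ea .$$

**Proof.** Let $v=\mathbb E\nabla w(g)/a=\mathbb E[g\,w(g)]/a$. Jensen's inequality and $w\le1$ give
$$e^{|v|^2}\le\mathbb E\big[w(g)e^{\langle v,g\rangle}\big]/a\le e^{|v|^2/2}/a .$$
So $|v|^2\le2\log(1/a)$. The function $x\mapsto\mathbb Ew(x+g)$ is log-concave by Lemma 9(a), hence $\mathbb E\Delta w(g)\le a|v|^2$.

It remains to bound $-\mathbb E\Delta w(g)$. The function $(z,\lambda)\mapsto\lambda\log w(z/\lambda)$ is jointly concave for $\lambda>0$. By Lemma 9(a), $\phi(\lambda)=\mathbb E\,w(g/\lambda)^\lambda$ is log-concave.

The concave function $\log w$ stays within a bounded distance of $-U$, so it is Lipschitz and we may differentiate under the expectation. After an integration by parts,
$$\phi'(1)=\mathbb E[w\log w]-\mathbb E\Delta w\ \ge\ -a\log(1/a)-\mathbb E\Delta w .$$
On the other hand, $\phi(1)=a\le1$ and $\phi(1/\sigma_*)\ge\mathbb Ew(\sigma_*g)\ge p^{-3}\mathbb Ee^{-U(\sigma_*g)}$. Concavity of $\log\phi$ and Lemma 1 with $\ell=\log(e/a)$ give
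$$\frac{\phi'(1)}a\le\frac{\log\phi(1)-\log\phi(1/\sigma_*)}{1-1/\sigma_*}\le(L+1)(3L+CL\ell\log M).$$
The lemma follows from the last two displays. ∎

## 3 Finite-Class Setting

The minimizer lies in $A$ when the best hypothesis in $A$ beats the best one outside $A$. So we first prove a Gaussian approximation for a difference of two maxima.

### 3.1 Upper Bound

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^p$ with $\|\xi\|_\infty\le1$ and arbitrary covariance $\Sigma$. Let $S=\sum_i\xi_i$ and $\Gamma\sim N(0,\Sigma)$. For a partition of $[p]$ into nonempty sets $A$ and $B$, define
$$D(x)=\max_{j\in A}x_j-\max_{k\in B}x_k .$$

**Theorem 3.** *Let $\delta\in(0,1)$ and $\Lambda=C\log^2p\,\log^2n\,\log(pn/\delta)$. For every $b\in\mathbb R^p$,*
$$\mathbb P\big(D(b+S)\ge0\big)\le\mathbb P\big(D(b+\sqrt n\,\Gamma)\ge-\Lambda\big)+\delta .$$

**Proof.** Let $\beta=1/6$ and
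$$\pi_j(x)=\frac{e^{\beta x_j}}{\sum_ie^{\beta x_i}},\qquad F=\sum_{j\in A}\pi_j,\qquad q=F(1-F).$$
For $J=(j,k,l)\in A\times B\times[p]$ and $y\in\mathbb R^p$, set $w_J=\pi_j\pi_k\pi_l$ and $y_J=y_j-y_k$. Let $\varsigma_J=1$ if $l\in B$, and $\varsigma_J=-1$ otherwise. Direct differentiation, with $\nabla q=(1-2F)\nabla F$, gives
$$q=\sum_Jw_J,\qquad\langle\nabla F,y\rangle=\beta\sum_Jy_Jw_J,\qquad\langle\nabla q,y\rangle=\beta\sum_J\varsigma_Jy_Jw_J.\tag{3}$$
Each $w_J$ is log-concave and satisfies
$$|\log w_J(x+y)-\log w_J(x)|\le\|y\|_\infty.\tag{4}$$

Write $F_t(x)=\mathbb EF(x+\sqrt t\,\Gamma)$, and define $q_t$ and $w_{J,t}$ in the same way. These averages inherit (3) and (4), and $w_{J,t}$ is log-concave by Lemma 9(a). Write $\Delta_\Sigma=\operatorname{tr}(\Sigma\nabla^2)$, so that $\partial_tF_t=\frac12\Delta_\Sigma F_t$.

Fix $t\in[1,n+1]$ and $x\in\mathbb R^p$. With $y=x+\sqrt t\,\Sigma^{1/2}z$, the function $z\mapsto w_J(y)$ satisfies the assumptions of Lemma 2 for
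$$U(z)=\beta\big(3\max_iy_i-y_j-y_k-y_l\big),\qquad M=n .$$
For every $\ell\ge0$ we have $a\log(e/a)\le\ell a+e^{-\ell}$. Summing over $J$, with $\kappa=CL^2\log n\ge1$, we obtain
$$\sum_J\Big(\frac{\nabla w_{J,t}^\top\Sigma\nabla w_{J,t}}{w_{J,t}}+|\Delta_\Sigma w_{J,t}|\Big)(x)\ \le\ Q_t(x):=\frac\kappa t\big(\ell q_t(x)+p^3e^{-\ell}\big).\tag{5}$$

**Step One:** We show that for $u\in[0,1]$,
$$\big|\mathbb E\big[\langle\xi,\nabla F_t(x+u\xi)\rangle-u\,\Delta_\Sigma F_t(x+u\xi)\big]\big|\le3Q_t(x).\tag{6}$$
Consider the Taylor remainders and their total size,
$$T_J(y)=w_{J,t}(x+y)-w_{J,t}(x)-\langle\nabla w_{J,t}(x),y\rangle,\qquad\mathcal T=\sup_{u\in[0,1]}\sum_J\mathbb E|T_J(u\xi)|<\infty .$$
Let $\mu_J=\nabla\log w_{J,t}(x)$. If $\|y\|_\infty\le1$, then $|\langle\mu_J,y\rangle|\le1$ by (4), and log-concavity gives
$$T_J(y)\le w_{J,t}(x)\big(e^{\langle\mu_J,y\rangle}-1-\langle\mu_J,y\rangle\big)\le w_{J,t}(x)\langle\mu_J,y\rangle^2 .$$
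Hence $|T_J(y)|\le2w_{J,t}(x)\langle\mu_J,y\rangle^2-T_J(y)$. By (5) and $\mathbb E\xi=0$,
$$\sum_J\mathbb E|T_J(u\xi)|\le2Q_t(x)-\big(\mathbb Eq_t(x+u\xi)-q_t(x)\big).$$
The last identity in (3) expresses the bracket through the same remainders:
$$\mathbb Eq_t(x+u\xi)-q_t(x)=\frac{u^2}2\Delta_\Sigma q_t(x)+\beta\int_0^u\sum_J\varsigma_J\,\mathbb E[\xi_JT_J(v\xi)]\,dv .$$
Since $\beta|\xi_J|\le1/3$ and $|\Delta_\Sigma q_t|\le Q_t$, we get $\mathcal T\le\frac52Q_t(x)+\frac13\mathcal T$. So $\mathcal T\le4Q_t(x)$.

The middle identity in (3) now gives
$$\big|\mathbb E\langle\xi,\nabla F_t(x+u\xi)\rangle-u\Delta_\Sigma F_t(x)\big|=\beta\Big|\sum_J\mathbb E[\xi_JT_J(u\xi)]\Big|\le\tfrac43Q_t(x).$$
Applying $\Delta_\Sigma$ to the same identity, and then using (5) and (4), gives
$$|\Delta_\Sigma F_t(x+u\xi)-\Delta_\Sigma F_t(x)|\le\tfrac13\int_0^uQ_t(x+v\xi)\,dv\le\tfrac e3Q_t(x).$$
These two bounds imply (6).

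**Step Two:** We replace one summand by a Gaussian, and pay for the error by raising the coordinates in $A$. This works because $\langle\nabla F_t,\mathbf 1_A\rangle=\beta q_t$.

For $m\in[n]$ put $s_m=50\kappa\ell/m$. For $u\in[0,1]$ define
$$t=m+1-u^2,\qquad x_u=x+(1-u)s_m\mathbf 1_A,\qquad\varphi(u)=\mathbb EF_t(x_u+u\xi).$$
By (6), (4) and $t\ge m$,
$$\varphi'(u)\le3Q_t(x_u)-s_m\beta\,\mathbb Eq_t(x_u+u\xi)\le3Q_t(x_u)-\frac{s_m}{6e}q_t(x_u)\le\frac{3\kappa p^3e^{-\ell}}m .$$
Therefore, for every $x$,
$$\mathbb EF_m(x+\xi)\le F_{m+1}(x+s_m\mathbf 1_A)+3\kappa p^3e^{-\ell}/m .$$
Choose $\ell=\log\big(6\kappa p^3(1+\log n)/\delta\big)\le C\log(pn/\delta)$ and let $s=\sum_ms_m$. Applying the last inequality for $m=1,\dots,n$, each time conditionally on the remaining summands, yields
$$\mathbb EF_1(x+S)\le\mathbb EF_1(x+s\mathbf 1_A+\sqrt n\,\Gamma)+\delta/2.\tag{7}$$

**Step Three:** We remove the smoothing. Note that $1-pe^{-\beta D}\le F\le pe^{\beta D}$. Take $a=C\log(p/\delta)$ so large that $pe^{-\beta a}\le\delta/8$ and $\mathbb P(2\|\Gamma\|_\infty>a)\le\delta/8$. Then for every $x$,
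$$\mathbf 1\{D(x)\ge0\}\le F_1(x+2a\mathbf 1_A)+\delta/4,\qquad F_1(x)\le\mathbf 1\{D(x)\ge-2a\}+\delta/4 .$$
Together with (7), this proves the claim with $4a+s$ in place of $\Lambda$. Finally $s\le50\kappa\ell(1+\log n)$, so $4a+s\le\Lambda$. ∎

**Theorem 4.** *Let $|\mathcal F|=p\ge2$, let $\gamma\ge0$, and let $\hat f$ be any random element of $\mathcal N_\gamma(\hat R)$. For every $\delta\in(0,1)$ there is a coupling under which*
$$\mathbb P\big(\hat f\in\mathcal N_{\gamma+\Lambda/n}(\tilde R)\big)\ge1-\delta .$$

**Proof.** Let $A$ be a nonempty proper subset of $\mathcal F$, with complement $B$. Apply Theorem 3 with $\xi_i=(R(f)-f(Z_i))_{f\in\mathcal F}$ and $b=-nR+n\gamma\mathbf 1_A$. This gives
$$\mathbb P(\hat f\in A)\le\mathbb P\Big(\min_A\hat R\le\min_B\hat R+\gamma\Big)\le\mathbb P\Big(\min_A\tilde R\le\min_B\tilde R+\gamma+\frac\Lambda n\Big)+\delta .$$
On the last event, $\mathcal N_{\gamma+\Lambda/n}(\tilde R)$ meets $A$. Lemma 9(c) therefore couples $\hat f$ with this random set. We then draw the sample and $\mathbb G$ from their conditional laws given these two finitely valued variables. ∎

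### 3.2 Lower Bound

**The slack must be at least of order $1/n$.** Let $P$ be uniform on $\{0,1\}$, with $f_1(z)=z$ and $f_2(z)=1-z$. Take $n$ even and break ties in favor of $f_1$, so that $\mathbb P(\hat f=f_1)\ge\frac12+c/\sqrt n$. Since $\tilde R(f_1)-\tilde R(f_2)\sim N(0,1/n)$, we have $\mathbb P(f_1\in\mathcal N_h(\tilde R))\le\frac12+h\sqrt n$. For large $n$, failure probability $1/n$ thus forces $h\ge c/n$.

In the same example, the minimizer $\tilde f$ of $\tilde R$ equals $f_1$ with probability $\frac12$. So every coupling has $\mathbb E\|\hat f-\tilde f\|^2\ge c/\sqrt n$.

**The processes themselves cannot be coupled at this scale.** Let $n$ be a power of two, $\mathsf H$ an $n\times n$ Hadamard matrix, $P$ uniform on $[n]$, and $f_j(z)=(1+\mathsf H_{jz})/2$. Then $\hat R-\tilde R=\mathsf H(N-N')/(2n)$. Here $N$ is the vector of sample counts, and $N'$ is a Gaussian vector whose coordinates have mean $1$ and variance $1-1/n$. The counts are integers, so under any coupling
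$$\mathbb E\|\hat R-\tilde R\|_\infty\ge\frac{\mathbb E|N-N'|}{2n}\ge\frac1{2n^{3/2}}\sum_z\mathbb E\operatorname{dist}(N'_z,\mathbb Z)\ge\frac c{\sqrt n}.$$

## 4 Distribution-Free Setting: Classes of VC Type

We say that $\mathcal F$ has *VC exponent* $\nu\ge1$ if, for every probability measure $Q$ and every $\varepsilon\in(0,1]$, it contains an $\varepsilon$-net in $L_2(Q)$ of size at most $(3/\varepsilon)^\nu$. Classes with VC dimension or pseudo-dimension $d\ge1$ have $\nu=O(d)$ (van der Vaart and Wellner, 1996, Section 2.6). We use the continuous version of $\mathbb G$.

**Theorem 5.** *Let $\mathcal F$ have VC exponent $\nu$, and let $\hat f\in\mathcal N_{1/n}(\hat R)$. For every $P$ and every $\delta\in(0,1)$, there is a coupling under which $\hat f\in\mathcal N_h(\tilde R)$ with probability at least $1-\delta$, where*
$$h=\frac{C\nu^2\log^4n\,\big(\nu\log n+\log(1/\delta)\big)}n .$$

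**Proof.** Let $\mathcal F_0$ be a $1/n$-net in $L_2(P)$ of size $p\le(3n)^\nu$. Repeating an element if necessary, assume $p\ge2$. Put $\gamma=C(\nu\log n+\log(3/\delta))/n$. By Lemma 10(a), each of $\hat R$ and $\tilde R$ varies by at most $\gamma$ over pairs at distance at most $1/n$, except on an event of probability $\delta/3$.

Let $\bar f$ be a point of $\mathcal F_0$ nearest to $\hat f$. On the exceptional event for $\hat R$, let $\bar f$ instead minimize $\hat R$ on $\mathcal F_0$. In both cases $\bar f$ minimizes $\hat R$ on $\mathcal F_0$ with slack $\gamma+1/n$.

Apply Theorem 4 to $\bar f$ with failure probability $\delta/3$, and extend the coupling to $\hat f$ and all of $\mathbb G$ through the conditional laws. With probability at least $1-\delta$,
$$\tilde R(\hat f)\le\tilde R(\bar f)+\gamma\le\min_{\mathcal F_0}\tilde R+2\gamma+\frac{1+\Lambda}n\le\inf_{\mathcal F}\tilde R+3\gamma+\frac{1+\Lambda}n .$$
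Since $\log p\le C\nu\log n$, the last two terms add up to at most $h$. ∎

**Corollary 6.** *Take $\delta=1/n$ in Theorem 5 and let $\tilde f\in\mathcal N_{1/n}(\tilde R)$. Under that coupling,*
$$\mathbb E\|\hat f-\tilde f\|^2\le\frac{C\nu^{7/2}\log^6n}{\sqrt n}.$$

For 0–1 losses of binary classifiers, $\|\hat f-\tilde f\|^2$ is the probability that the two classifiers disagree on a fresh input.

**Proof.** Here $h=C\nu^3(\log^5n)/n$, and we may assume $h\le1$. Apply Lemma 11 to $\tilde R$, with $\omega=n^{-1/2}\,\mathbb E\sup|\mathbb G|\le C\sqrt{\nu/n}$. It gives
$$\mathbb P\Big(\sup_{f,f'\in\mathcal N_h(\tilde R)}\operatorname{Var}_P(f-f')>r\Big)\le\frac{Ch\sqrt{\nu n}}r .$$
The supremum is at most $1$, so its expectation is at most $Ch\sqrt{\nu n}\log n$. On $\mathcal N_h(\tilde R)$ we also have $|R(f)-R(f')|\le h+2n^{-1/2}\sup|\mathbb G|$, and this bound has second moment at most $C(h^2+\nu/n)$. The event $\hat f\notin\mathcal N_h(\tilde R)$ contributes at most $1/n$. ∎

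## 5 Cube-Root Setting: The Empirically Best Halfspace

Let $Z=(X,V,Y)\in\mathbb R^d\times\mathbb R\times\{\pm1\}$. The classifier with parameter $\theta\in\Theta\subset\mathbb R^d$ predicts $+1$ when $V\ge\langle\theta,X\rangle$, and $-1$ otherwise. We index its 0–1 loss by $\theta$, and we let $\hat\theta$ be any empirical risk minimizer.

Let $\theta^*$ be an interior point of $\Theta$ that minimizes $R$. Replacing $V$ by $V-\langle\theta^*,X\rangle$, we take $\theta^*=0$. We assume that for some $C_0,v_0>0$:

- **(A1)** $|X|\le1$ almost surely, and $\Omega=\mathbb EXX^\top$ is invertible.
- **(A2)** Given $X=x$, the law of $V$ has a density $\rho(v|x)$ on $[-v_0,v_0]$. It satisfies $1/C_0\le\rho(0|x)\le C_0$ and $|\rho(v|x)-\rho(0|x)|\le C_0|v|$.
- **(A3)** $R(\theta)-R(0)=\frac12\theta^\top H\theta+O(|\theta|^3)$ with $H\succ0$, and $\inf_{|\theta|\ge r}R(\theta)>R(0)$ for every $r>0$.

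The Bayes classifier need not be a halfspace. In this section constants may depend on $d$, $P$ and $\Theta$.

Let $\chi_u(x,v)=\mathbf 1\{v\ge0\}-\mathbf 1\{v\ge\langle u,x\rangle\}$, and let $\mathcal I$ be the isonormal Gaussian process on $L_2(P_X\otimes dv)$. The limit field is the continuous version of
$$\Psi(u)=W(u)+\tfrac12u^\top Hu,\qquad W(u)=\mathcal I\big(\chi_u\sqrt{\rho(0|x)}\big).$$
By (A1) and (A2),
$$\mathbb E\big(W(u)-W(u')\big)^2=\mathbb E\big[\rho(0|X)\,|\langle X,u-u'\rangle|\big]$$
lies between $c|u-u'|$ and $C|u-u'|$. The formula also shows that $W$ has stationary increments, and that $W(a\,\cdot)$ has the law of $\sqrt a\,W$ for $a>0$. Applying Lemma 10(b) on balls of radius $2^i$, $i\ge0$, we get for $x\ge1$
$$\mathbb P\Big(\sup_u\frac{|W(u)|}{1+|u|}>C\sqrt x\Big)\le e^{-x}.\tag{8}$$

Thus $\Psi$ has compact sublevel sets and $\mathbb E\min\Psi$ is finite. By scaling, $\mathbb E\min_u(\sigma W(u)+\frac12u^\top Hu)=\sigma^{4/3}\,\mathbb E\min\Psi$. Lemma 11 then gives
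$$\mathbb P\big(\operatorname{diam}\mathcal N_h(\Psi)>r\big)\le Ch/r.\tag{9}$$
Letting $h\to0$ shows that $\Psi$ almost surely has a unique minimizer $u^*$.

### 5.1 Upper Bound

**Theorem 7.** *Under (A1)–(A3), every convex Borel set $A\subset\mathbb R^d$ satisfies*
$$\big|\mathbb P(n^{1/3}\hat\theta\in A)-\mathbb P(u^*\in A)\big|\le Cn^{-1/3}\log^7n .$$

**Proof.** We may assume that $n$ is large, and that $\Theta$ contains the ball of radius $v_0$. Put $\varepsilon=n^{-1/3}$, $K=\log n$, $\hat u=\hat\theta/\varepsilon$ and
$$\Psi_n(u)=\varepsilon^{-2}\big(\tilde R(\varepsilon u)-\tilde R(0)\big).$$
Call an event *likely* if it has probability at least $1-C/n$. By Theorem 5 there is a coupling in which it is likely that $\hat u$ minimizes $\Psi_n$ with slack $C\varepsilon\log^5n$.

**Step One:** We extend the coupling so that $\hat u\in\mathcal N_h(\Psi)$ is likely, with $h=C\varepsilon\log^5n$.

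The loss of $\theta$ minus the loss of $0$ equals $Y\chi_\theta(X,V)$. By (A2), the increments of $\mathbb G$ on the ball of radius $v_0$ have variance at most $C|\theta-\theta'|$. Apply Lemma 10(b) on dyadic balls and Lemma 10(a) on all of $\Theta$. It is then likely that
$$|\mathbb G(\theta)-\mathbb G(0)|\le C\sqrt{\min(|\theta|,v_0)\log n}\qquad\text{whenever }|\theta|\ge\varepsilon .$$
By (A3), $R(\theta)-R(0)\ge c\min(|\theta|,v_0)^2$. On this event, therefore, $\Psi_n(u)\ge cK^2$ for all $|u|\ge K$. Since $\Psi_n(0)=0$, it is likely that $|\hat u|\le K$.

Let $\zeta$ be an independent standard Gaussian variable. For $|u|\le K$ define
$$W_n(u)=\varepsilon^{-1/2}\big[\mathbb G(\varepsilon u)-\mathbb G(0)+\zeta\,(R(\varepsilon u)-R(0))\big].$$
Since $Y^2=1$, its covariance is $\int\chi_u\chi_{u'}\,\rho(\varepsilon v|x)\,dv\,dP_X(x)$. We can thus enlarge the probability space so that $(W_n,W)$ has the joint law of
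$$u\mapsto\mathcal I\big(\chi_u\sqrt{\rho(\varepsilon v|x)}\big)\qquad\text{and}\qquad u\mapsto\mathcal I\big(\chi_u\sqrt{\rho(0|x)}\big).$$
By (A2), the increments of $W_n-W$ have variance at most $C\varepsilon^2K^2|u-u'|$. By Lemma 10(b), it is likely that $\sup_{|u|\le K}|W_n-W|\le C\varepsilon K^2$. Moreover,
$$\Psi_n(u)=W_n(u)+\big(1-\zeta/\sqrt n\big)\,\varepsilon^{-2}\big(R(\varepsilon u)-R(0)\big).$$
So (A3) makes $\sup_{|u|\le K}|\Psi_n-\Psi|\le C\varepsilon K^3$ likely. By (8), it is also likely that $|u^*|\le K$. When all these events hold, $\hat u$ and $u^*$ both belong to $\mathcal N:=\mathcal N_h(\Psi)$.

**Step Two:** We show that a small translation changes the law of $\mathcal N$ by at most a constant factor.

For $|y|\le1/K$, let $\Psi^y(u)=\Psi(u)-u^\top Hy$. By stationarity of increments, $\Psi^y$ has the law of $\Psi(\cdot-y)-\Psi(-y)$. Hence $\mathcal N_h(\Psi^y)$ has the law of $\mathcal N+y$. The function
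$$k_y(x,v)=-\rho(0|x)^{-1/2}\,x^\top\Omega^{-1}Hy\ \mathbf 1\{|v|\le K\}$$
has inner product $-u^\top Hy$ with $\chi_u\sqrt{\rho(0|x)}$ whenever $|u|\le K$. Its squared norm $s^2$ is at most $CK|y|^2\le C/\log n$.

By the Cameron–Martin formula, reweighting by $\exp(\mathcal I(k_y)-s^2/2)$ turns the law of $\Psi$ on $\{|u|\le K\}$ into that of $\Psi^y$. This weight is likely to be at least $c$. By (8), it is likely that $\Psi$ and $\Psi^y$ exceed $1$ outside that ball. In that case their near-minimizer sets are those of their restrictions to the ball. Consequently, for every measurable family $\mathcal E$ of compact sets,
$$\mathbb P(\mathcal N\in\mathcal E)\le C\,\mathbb P(\mathcal N+y\in\mathcal E)+C/n.\tag{10}$$

**Step Three:** We bound the probability that $\mathcal N$ meets both $A$ and its complement.

Let $I_0=[0,h]$ and $I_i=(2^{i-1}h,2^ih]$ for $i\ge1$. Let $\mathcal E_i$ be the family of compact sets that have diameter in $I_i$ and lie within distance $2^ih$ of $\partial A$. If $\mathcal N$ meets both $A$ and its complement, then its convex hull meets $\partial A$, so $\mathcal N$ belongs to some $\mathcal E_i$.

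The points within distance $r$ of the boundary of a convex set fill at most a fraction $CrK$ of any ball of radius $1/K$. This follows from the monotonicity of the surface area of convex bodies. Now $\mathcal N+y\in\mathcal E_i$ requires $u^*+y$ to lie within $2^ih$ of $\partial A$. Averaging (10) over $|y|\le1/K$, and using (9) when $i\ge1$, we find
$$\mathbb P(\mathcal N\in\mathcal E_i)\le CK2^ih\;\mathbb P(\operatorname{diam}\mathcal N\in I_i)+C/n\le CKh .$$
It is likely that $\operatorname{diam}\mathcal N\le2K$, which leaves $O(\log n)$ values of $i$. Together with Step One,
$$\mathbb P\big(\mathbf 1_A(\hat u)\ne\mathbf 1_A(u^*)\big)\le Ch\log^2n\le Cn^{-1/3}\log^7n .$$
∎

### 5.2 Lower Bound

**Theorem 8.** *For every $d$ there are two models satisfying (A1)–(A3), and an empirical risk minimizer for each, with the following property. For all large $n$, the left side of Theorem 7 is at least $cn^{-1/3}$ in one of the two models, for some halfspace $A$.*

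**Proof.** In the first model, $X$ is uniform on the standard basis of $\mathbb R^d$, and $V$ is independent and uniform on $[-\frac14,\frac14]$. Let $\mathbb P(Y=1|X,V)=\frac12+V$ and $\Theta=[-\frac14,\frac14]^d$. Then $\rho(0|x)=2$ and $R(\theta)-R(0)=2|\theta|^2/d$.

For the second model, apply the increasing map $\psi(v)=v+v^2$ to $V$ and to every coordinate of $\Theta$. Since $\psi(0)=0$ and $\psi'(0)=1$, this model has the same $\rho(0|x)$ and $H$, and hence the same $u^*$. Applying $\psi$ coordinatewise to an empirical minimizer $\hat\theta$ of the first model gives an empirical minimizer $\hat\theta'$ of the second. Thus
$$\mathbb P\big(n^{1/3}\hat\theta'_1\le1+n^{-1/3}\big)=\mathbb P\big(n^{1/3}\hat\theta_1\le1\big).$$
The two approximation errors therefore add up to at least $\mathbb P(1<u_1^*\le1+n^{-1/3})$.

Here $W$ is a sum of independent two-sided Brownian motions, one per coordinate. So $u_1^*$ is a multiple of Chernoff's variable, whose density is continuous and positive (Groeneboom, 1989). The last probability is therefore at least $cn^{-1/3}$. ∎

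## 6 Discussion

Our bounds have the right power of $n$, but we do not expect their other factors to be tight. At failure probability $1/n$, the slack in Theorems 4 and 5 is cubic in $\log p$ and in $\nu$. We conjecture that $C\log(p/\delta)/n$ suffices for finite classes. The extra factor $\log^2p$ enters in (5), where every triple $J$ is charged the worst-case bound of Lemma 2. An improvement would probably have to bound the sum over $J$ as a whole.

The constant in Theorem 7 depends on $d$, and we have not determined how fast $d$ may grow with $n$. We also do not treat unbounded losses or dependent data. Boundedness is what makes (4) useful, and the common covariance of the summands lets Lemma 2 apply at every step of the interpolation.

## References

- P. M. Aronow and P. Lopatto (2026). Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.
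- J. Beck (1985). Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete* 70.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- M. Cattaneo, G. Cox, M. Jansson and K. Nagasawa (2025). Continuity of the distribution function of the argmax of a Gaussian process. Preprint.
- S. Chatterjee (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
- S. Chatterjee (2014). *Superconcentration and Related Topics*. Springer.
- V. Chernozhukov, D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.
- V. Chernozhukov, D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.
- V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
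- V. Chernozhukov, D. Chetverikov and Y. Koike (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.* 33.
- X. Fang, Y. Koike, S.-H. Liu and Y.-K. Zhao (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.
- Z. Gao and W. Zhang (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.
- P. Groeneboom (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81.
- Q. Han and K. Kato (2022). Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.* 32.
- M. Imaizumi and T. Otsu (2020). On Gaussian approximation for M-estimator. Preprint.
- J. Kim and D. Pollard (1990). Cube root asymptotics. *Ann. Statist.* 18.
- J. Komlós, P. Major and G. Tusnády (1975). An approximation of partial sums of independent RV's and the sample DF, I. *Z. Wahrsch. Verw. Gebiete* 32.
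- M. Lopes and R. Masini (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
- C. Manski (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* 3.
- B. Maurey (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1.
- M. Meyer and M. Woodroofe (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.
- F. Nazarov (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- E. Rio (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* 98.
- V. Strassen (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
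- A. van der Vaart and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- The optimal rate in the high-dimensional central limit theorem for rectangles (2026). arXiv:2612.19649.

## A Technical Lemmas

**Lemma 9.**

*(a) If $\phi(x,z)$ is log-concave and integrable in $z$, then $x\mapsto\int\phi(x,z)\,dz$ is log-concave.*

*(b) For a standard Gaussian vector $g$ and a closed set $K$, $\mathbb E\exp(\operatorname{dist}(g,K)^2/4)\le1/\mathbb P(g\in K)$.*

*(c) Let $j$ be a random element and $\mathcal N$ a random subset of a finite set. Suppose that $\mathbb P(j\in A)\le\mathbb P(\mathcal N\cap A\ne\emptyset)+\delta$ for every subset $A$. Then $j$ and $\mathcal N$ can be coupled so that $\mathbb P(j\in\mathcal N)\ge1-\delta$.*

**Proof.** Part (a) is due to Prékopa (1973), and part (b) to Maurey (1991). Part (c) is the finite case of the theorem of Strassen (1965). It is the max-flow min-cut theorem for the bipartite graph that joins each element to the subsets containing it. ∎

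**Lemma 10.** *Let $x\ge1$. Each bound below holds with probability at least $1-e^{-x}$.*

*(a) If $\mathcal F$ has VC exponent $\nu$, then $\sup|\mathbb G|\le C\sqrt{\nu+x}$. Also, for $\Phi=\hat R$ and for $\Phi=\tilde R$,*
$$\sup_{\|f-f'\|\le1/n}|\Phi(f)-\Phi(f')|\le C(\nu\log n+x)/n .$$

*(b) Let $W$ be a continuous centered Gaussian process on $\{u\in\mathbb R^d:|u|\le r\}$, with $W(0)=0$ and $\mathbb E(W(u)-W(u'))^2\le s^2|u-u'|$. Then $\sup|W|\le Cs\sqrt{r(d+x)}$.*

**Proof.** In (a), note that $|R(f)-R(f')|\le\|f-f'\|$. The Gaussian statements then follow from Dudley's entropy bound and Gaussian concentration (Boucheron, Lugosi and Massart, 2013).

For $\hat R$, consider the differences $f-f'$ of norm at most $s=1/n$. They are bounded by $1$ and have covering numbers at most $(C/\varepsilon)^{2\nu}$. By Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), the supremum of the absolute values of their centered sums has mean at most
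$$C\big(s\sqrt{n\nu\log(C/s)}+\nu\log(C/s)\big).$$
By Talagrand's inequality, with probability at least $1-e^{-x}$, this supremum exceeds twice its mean by at most $C(s\sqrt{nx}+x)$. ∎

**Lemma 11.** *Let $\Phi=m+W$, where $m$ is deterministic and $W$ is a centered Gaussian process. Suppose that $\mu(\sigma)=\mathbb E\inf(m+\sigma W)$ is finite, and that $\mu(1)-\mu(\sigma)\le\omega(\sigma^2-1)$ for all $\sigma\ge1$. Write $\mathsf d(u,u')^2=\mathbb E(W(u)-W(u'))^2$. Then for all $h,r>0$,*
$$\mathbb P\Big(\sup_{u,u'\in\mathcal N_h(\Phi)}\mathsf d(u,u')^2>r\Big)\le\frac{C\omega h}r .$$

**Proof.** Let $W'$ be an independent copy of $W$, let $\tau=h/\sqrt r$, and put $G=\inf\Phi-\inf(\Phi+\tau W')$. Since $W+\tau W'$ has the law of $\sqrt{1+\tau^2}\,W$, we have $\mathbb EG\le\omega h^2/r$.

Condition on $W$, and pick $u_0\in\mathcal N_\epsilon(\Phi)$ for some $\epsilon>0$. For any $u_1\in\mathcal N_h(\Phi)$, evaluating $\Phi+\tau W'$ at $u_0$ and at $u_1$ gives
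$$\mathbb E[G\mid W]\ge\mathbb E\Big[\big(\tau W'(u_0)-\tau W'(u_1)-h\big)_+\,\Big|\,W\Big]-\epsilon .$$
Since $\epsilon$ is arbitrary, $\mathbb E[G\mid W]\ge0$ always. On the event in the statement we can choose $u_1$ with $\mathsf d(u_0,u_1)\ge\sqrt r/2$, and then $\mathbb E[G\mid W]\ge ch$. Hence $ch$ times the probability of that event is at most $\omega h^2/r$. ∎
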